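# A Direct, Kernel-Based Proof of the Joint Reduction Error Bound for Selective State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The selective state space model (SSM) in Mamba can be made smaller by discarding state coordinates and by approximating the linear map that produces its step sizes. Anonymous (2026) bounds the output error caused by the two operations together. We give a shorter proof of this bound with the same constants. After writing the error as a difference of scalar kernels, we bound each discarded state by one integral and each retained state by one product estimate. The argument needs no intermediate model, no inductive state bound, and no error recursion. It also shows that the Frobenius-norm hypothesis of the original theorem can be dropped.

## 1 Introduction

Mamba (Gu & Dao, 2024) processes a sequence with diagonal linear recurrences whose coefficients are computed from the input. Their cost grows with the number of states per channel and with the rank of the step-size map. Anonymous (2026) reduces both dimensions using criteria drawn from one theorem, which bounds the output error of a layer by an input-dependent factor times a parameter-only term.

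The original proof passes through an intermediate model and treats the two reductions separately. For state truncation, it uses an induction with two cases. For the step-size map, it bounds the reduced step sizes, then the reduced states, and then solves a recursive inequality for the state error.

We compare the two models through their kernels, that is, the weights with which past inputs enter the present output. These weights are explicit functions of the step sizes and can be estimated without tracking any hidden state.

This paper makes two contributions:

- We prove Theorem 1 of Anonymous (2026), with its constants unchanged, from one identity and two scalar estimates. Appendix A.1 contains the whole proof, which uses only elementary calculus and norm inequalities.
- We remove the theorem's restrictions on the reduced step-size map. The bound holds for an arbitrary replacement matrix.

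## 2 Related Work

### 2.1 Unrolled Representations of Selective SSMs

The unrolled form of the selective scan is standard and underlies its interpretation as attention (Ali et al., 2024; Dao & Gu, 2024). Honarpisheh et al. (2025) use this form to study parameter perturbations in a generalization analysis. Bhattacharya (2026) uses the decomposition of the output over states to measure pruning errors exactly. Anonymous (2026) also starts from the unrolled form when bounding the discarded states.

Reading accumulated step sizes as elapsed time is likewise established (Bloch et al., 2026; Humphries & Midgley, 2026). The exponentially weighted sum of step sizes that we estimate also arises in discretization analysis (*Consistency-Preserving Selectivity*, 2026, Appendix D.3), and our estimate is an instance of the classical integral test. We claim none of these tools as new. Our contribution is the shorter derivation of the joint bound from them.

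### 2.2 State and Perturbation Bounds for Selective SSMs

Under the exact zero-order hold, each state update is a convex combination, which gives a state bound by induction (Horbatko, 2026, Lemma 4.4). Humphries & Midgley (2026, Section 3.4) extend this argument to the Mamba-1 update. Their extension provides another route to the estimate needed for discarded states.

They also use a state bound and an error recursion to control step-size perturbations uniformly in the sequence length. That result is stronger for long sequences. However, it diverges as the decay rate tends to zero, whereas the coefficient $\Phi_R$ below stays bounded, so it does not imply the theorem considered here. To our knowledge, the only earlier proof of the joint bound is that of Anonymous (2026, Appendix C.2).

## 3 Preliminaries

We follow the notation of Anonymous (2026). A layer with $D$ channels and $N$ states per channel has parameters $W_B,W_C\in\mathbb R^{N\times D}$, $M_\Delta\in\mathbb R^{D\times D}$, $b_\Delta,D^{\mathrm{skip}}\in\mathbb R^D$, and $a_{d,n}<0$. From an input $x_t\in\mathbb R^D$ it computes

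$$
B_t=W_Bx_t,\qquad C_t=W_Cx_t,\qquad \Delta_t=\operatorname{softplus}(M_\Delta x_t+b_\Delta).
$$

The function $\operatorname{softplus}(z)=\log(1+\mathrm e^z)$ acts on each entry. It is positive, and it is 1-Lipschitz because its derivative lies in $(0,1)$. Starting from $h_{0,d,n}=0$, the states and outputs are

$$
\begin{cases}
h_{t,d,n}=\mathrm e^{a_{d,n}\Delta_{t,d}}\,h_{t-1,d,n}+\Delta_{t,d}B_{t,n}x_{t,d},\\[2pt]
y_{t,d}=\sum_{n=1}^N C_{t,n}h_{t,d,n}+D_d^{\mathrm{skip}}x_{t,d}.
\end{cases}\tag{1}
$$

## 4 Kernel-Based Error Analysis for Mamba Selective SSMs

We first describe the reduced model and the quantities entering the bound. We then state the theorem and explain where its two terms come from.

### 4.1 Reduced Models and Structural Quantities

A reduced model is specified by a retained set $\mathcal S\subseteq\{1,\dots,N\}$ and a matrix $\widehat M_\Delta\in\mathbb R^{D\times D}$. Its output $\widehat y_t$ is given by equation 1, again from zero initial states, with $n$ restricted to $\mathcal S$ and $\Delta_t$ replaced by $\widehat\Delta_t=\operatorname{softplus}(\widehat M_\Delta x_t+b_\Delta)$.

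For $\tau>0$, the coupling, decay factor, and score of state $n$ are

$$
q_n:=\|(W_B)_{n,:}\|_2\|(W_C)_{n,:}\|_2,\qquad
\beta_n:=\Big(\sum_{d=1}^D|a_{d,n}|^{-2}\Big)^{1/2},\qquad
\eta_n^A(\tau):=(1+\beta_n/\tau)q_n.
$$

The two residuals are

$$
\epsilon_N(\mathcal S;\tau):=\sum_{n\notin\mathcal S}\eta_n^A(\tau),\qquad
\epsilon_R(\widehat M_\Delta):=\|M_\Delta-\widehat M_\Delta\|_F.\tag{2}
$$

Set $b_0:=\|\operatorname{softplus}(b_\Delta)\|_2$, $m_\Delta:=\|M_\Delta\|_F$, $Q:=\sum_{n=1}^Nq_n$, and $A_Q:=\max_d\sum_{n=1}^N|a_{d,n}|q_n$. The residuals are weighted by

$$
\Phi_N:=\tau+b_0+m_\Delta,\qquad
\Phi_R:=LQ+\frac{L(L-1)}2(b_0+m_\Delta)A_Q,\tag{3}
$$

where $L$ is the sequence length.

### 4.2 Joint Reduction Error Bound

**Theorem 1** (Joint reduction error). *Suppose that all $a_{d,n}$ are negative, and choose any $\tau>0$, $\mathcal S\subseteq\{1,\dots,N\}$, and $\widehat M_\Delta\in\mathbb R^{D\times D}$. Run the full and reduced models from zero states on the same inputs $x_1,\dots,x_L$. With $X_t:=\max_{1\le k\le t}\|x_k\|_2$ and $K_t(x):=X_t^3(1+X_t)^2$, their outputs satisfy*

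$$
\|y_t-\widehat y_t\|_2\le K_t(x)\Big[\Phi_N\,\epsilon_N(\mathcal S;\tau)+\Phi_R\,\epsilon_R(\widehat M_\Delta)\Big],\qquad 1\le t\le L.\tag{4}
$$

Anonymous (2026) states equation 4 for matrices $\widehat M_\Delta$ that obey a prescribed rank bound and satisfy $\|\widehat M_\Delta\|_F\le\|M_\Delta\|_F$. That statement is a special case of Theorem 1. The norm condition is automatic for truncated SVD, but it can fail when the factors are refitted or rounded.

Both terms come from the same kernel. For one state with decay rate $\lambda=|a_{d,n}|$, input $k$ enters output $t$ with weight $\Delta_k\mathrm e^{-\lambda s_k}$, where $s_k=\Delta_{k+1}+\dots+\Delta_t$.

Discarding the state loses the sum of these weights. They are the areas of adjacent rectangles of width $\Delta_k$ and height $\mathrm e^{-\lambda s_k}$. If no width exceeds $\delta$, the rectangles fit under a curve that equals 1 on $[0,\delta]$ and then decays at rate $\lambda$. The area under that curve is $\delta+1/\lambda$, which gives the first term.

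Retaining the state perturbs each weight through one step size in front and $t-k$ step sizes in the exponent. Summed over $k$, these counts are at most $L$ and $L(L-1)/2$, the two coefficients in $\Phi_R$. The complete proof is in Appendix A.1.

## 5 Comparison with the Original Proof

Table 1 lists the steps in which the proofs differ. Both use Cauchy–Schwarz and the Lipschitz bounds for softplus and the decaying exponential.

Table 1: Steps needed to establish equation 4.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Separate the two errors | Intermediate model | Split one sum over $n$ |
| Bound discarded states | Auxiliary recursion and a two-case induction | One integral (equation 8) |
| Bound retained states | Reduced step-size bound, reduced state bound, and error recursion | One product estimate (equation 9) |
| Pass to the output norm | Once for each error | Once |
| Norm condition on $\widehat M_\Delta$ | Used to bound the reduced step sizes | Not needed |

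The convex-combination argument of Section 2.2 could replace the two-case induction in the original proof by an induction without cases. It would leave the other four rows unchanged.

Both earlier arguments rely on the one-step recurrence in their estimates. Ours uses it only to obtain the kernel, and so it also applies to decay profiles that come from no such recurrence (Appendix A.2).

## 6 Conclusion

We derived the joint reduction error bound by comparing the kernels of the full and reduced models. An integral controls the discarded states, and a product estimate controls the retained ones. The proof keeps the original constants and allows any reduced step-size map. As with the original theorem, the result concerns one layer over a finite horizon.

## AI Use Statement

This paper, including its proof, was written by an AI model. The proof has not been checked in a proof assistant.

# A Theoretical Details

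## A.1 Proof of Theorem 1

*Proof.* Fix $t\le L$, put $Z:=1+X_t$, and define $g,v\in\mathbb R^D$ by

$$
g_d:=\operatorname{softplus}(b_{\Delta,d})+\|(M_\Delta)_{d,:}\|_2,\qquad
v_d:=\|(M_\Delta-\widehat M_\Delta)_{d,:}\|_2.
$$

Then $g_d\le\|g\|_2\le b_0+m_\Delta$ and $\|v\|_2=\epsilon_R(\widehat M_\Delta)$. Since softplus is 1-Lipschitz and $Z\ge\max\{1,X_t\}$, Cauchy–Schwarz gives

$$
\Delta_{k,d}\le Zg_d,\qquad |\Delta_{k,d}-\widehat\Delta_{k,d}|\le Zv_d\qquad(1\le k\le t).\tag{5}
$$

Fix a channel $d$ and omit it from the step sizes. Let $s_k:=\sum_{j=k+1}^t\Delta_j$ and $\widehat s_k:=\sum_{j=k+1}^t\widehat\Delta_j$ for $0\le k\le t$; these sums are nonnegative. On $[0,\infty)$, the function $f_n(s):=\mathrm e^{a_{d,n}s}$ is decreasing, takes values in $[0,1]$, and is $|a_{d,n}|$-Lipschitz. Define the kernels

$$
w_{k,n}:=\Delta_kf_n(s_k),\qquad
\widehat w_{k,n}:=\mathbf 1_{\{n\in\mathcal S\}}\,\widehat\Delta_kf_n(\widehat s_k).
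$$

Unrolling equation 1 gives $h_{t,d,n}=\sum_{k=1}^tw_{k,n}B_{k,n}x_{k,d}$, and likewise for the reduced model. The skip terms cancel, so

$$
y_{t,d}-\widehat y_{t,d}=\sum_{n=1}^N\sum_{k=1}^tC_{t,n}B_{k,n}x_{k,d}\,(w_{k,n}-\widehat w_{k,n}).\tag{6}
$$

By Cauchy–Schwarz, $|C_{t,n}B_{k,n}x_{k,d}|\le X_t^3q_n$. Hence

$$
|y_{t,d}-\widehat y_{t,d}|\le X_t^3\sum_{n=1}^Nq_n\sum_{k=1}^t|w_{k,n}-\widehat w_{k,n}|.\tag{7}
$$

**Discarded states.** Let $n\notin\mathcal S$, so that $\widehat w_{k,n}=0$. The intervals $[s_k,s_{k-1}]$ have disjoint interiors and lengths $\Delta_k\le Zg_d$. Every point $s$ of the $k$th interval therefore satisfies $s_k\ge\max\{0,s-Zg_d\}$. Since $f_n$ is decreasing,

$$
\sum_{k=1}^tw_{k,n}
=\sum_{k=1}^t\int_{s_k}^{s_{k-1}}f_n(s_k)\,\mathrm ds
\le\int_0^\infty f_n\big(\max\{0,s-Zg_d\}\big)\,\mathrm ds
=Zg_d+\frac1{|a_{d,n}|}.\tag{8}
$$

**Retained states.** Let $n\in\mathcal S$. By equation 5, $|s_k-\widehat s_k|\le(t-k)Zv_d$ and $\Delta_k\le Z(b_0+m_\Delta)$. Thus

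$$
\begin{aligned}
|w_{k,n}-\widehat w_{k,n}|
&\le|\Delta_k-\widehat\Delta_k|\,f_n(\widehat s_k)+\Delta_k\,|f_n(s_k)-f_n(\widehat s_k)|\\
&\le Z^2v_d\big[1+(t-k)(b_0+m_\Delta)|a_{d,n}|\big].
\end{aligned}\tag{9}
$$

Multiply by $q_n$ and sum over $k\le t$ and $n\in\mathcal S$. Since $t\le L$ and $\sum_{k=1}^t(t-k)\le L(L-1)/2$, the total is at most $Z^2v_d\Phi_R$.

**Output norm.** Insert both estimates into equation 7. Using $Z\ge1$, we obtain

$$
|y_{t,d}-\widehat y_{t,d}|\le X_t^3Z^2\Big[\sum_{n\notin\mathcal S}q_n\big(g_d+|a_{d,n}|^{-1}\big)+\Phi_Rv_d\Big].
$$

The vector $(|a_{d,n}|^{-1})_{d=1}^D$ has norm $\beta_n$, so the triangle inequality in $\mathbb R^D$ gives

$$
\|y_t-\widehat y_t\|_2\le X_t^3Z^2\Big[\sum_{n\notin\mathcal S}q_n(b_0+m_\Delta+\beta_n)+\Phi_R\,\epsilon_R(\widehat M_\Delta)\Big].\tag{10}
$$

Finally, $\Phi_N\ge b_0+m_\Delta$ and $\Phi_N\ge\tau$ imply $b_0+m_\Delta+\beta_n\le\Phi_N(1+\beta_n/\tau)$. As $X_t^3Z^2=K_t(x)$, equation 4 follows. □

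## A.2 Consequences of the Same Argument

**A smaller bound without $\tau$.** The derivation of equation 10 uses only $Z\ge\max\{1,X_t\}$. That inequality therefore holds with $Z=\max\{1,X_t\}$, and it does not involve $\tau$.

**General decay profiles.** Suppose that both models are defined by their kernels, with $\mathrm e^{a_{d,n}s}$ replaced by a nonincreasing function $f_{d,n}:[0,\infty)\to[0,1]$ that has Lipschitz constant $\ell_{d,n}$ and finite integral $I_{d,n}$. The integral in equation 8 is then at most $Zg_d+I_{d,n}$, and equation 9 holds with $\ell_{d,n}$ in place of $|a_{d,n}|$. Hence equation 4 remains valid with $\beta_n=(\sum_dI_{d,n}^2)^{1/2}$ and $A_Q=\max_d\sum_n\ell_{d,n}q_n$.
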